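# Recovery of Multiple Systems After Disruptions When Health Values Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disruption damages $N$ components, each of which loses health whenever it is not being repaired. A controller wants to maximize the total weight of the components that it restores before they fail. The known optimal policies read the health of every component. We ask how much is lost when the health values are hidden. For arbitrary known weights and positive rational rates, we show that a random control sequence that uses no measurements earns, in expectation, at least a $1/\sqrt{2N}$ fraction of the optimal reward from every initial state. This factor is asymptotically optimal, including its constant. If the controller sees the health of the components that it visits, the loss falls to $O(\log N)$. We then take equal weights and homogeneous rates, with deterioration $n$ times as fast as repair for a fixed integer $n\ge2$. The worst-case loss is then asymptotic to $\sqrt{2N}$ with no observations, to $\sqrt{N/2}$ when failures and completed repairs are observed, and to $\log_{1+n}N$ when visited components are also inspected. In this regime, abandoning a repair never helps if health is known. With hidden health, every policy that never abandons a repair loses a factor of at least $N/4$ in the worst case.

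## I. Introduction

Gehlot, Sundaram and Ukkusuri [1] introduced a model of recovery from floods, fires and cyber attacks. One entity repairs one component at a time while the others deteriorate, and a component leaves the system when its health reaches $1$ (permanent repair) or $0$ (permanent failure). They proved that when deterioration is at least as fast as repair, the entity never needs to *jump*, that is, to leave a repair unfinished. Under further conditions it should target the healthiest component. When repair is much faster than deterioration, it should instead favor the components closest to failure.

These rules need the health of every component from the first time step. Just after a disruption such a survey is rarely available, and the components deteriorate while it is being made. This raises the question of how much of the optimal reward can be secured without it. We answer this question for an entity that observes nothing, for one that receives an alarm when a component fails or is fully repaired, and for one that also inspects the components it visits.

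### Contributions of this paper

We measure a policy by its competitive ratio, the worst-case ratio of the optimal reward with known health to the expected reward of the policy. Rates are positive and rational throughout.

First, for all weights and rates, some randomized open-loop policy has ratio at most $\sqrt{2N}$, and some policy with inspection has ratio $O(\log N)$. Both results cover the intermediate rates for which [1] leaves the optimal policy open.

Second, we find the best ratios in the homogeneous regime of [1]. For equal weights and $\Delta_{dec}=n\Delta_{inc}$, with a fixed integer $n\ge2$ and the worst choice of $\Delta_{inc}$, they are as follows.

| Class of policies | Best competitive ratio |
|---|---|
| Open-loop | $(1+o(1))\sqrt{2N}$ |
| With alarms | $(1+o(1))\sqrt{N/2}$ |
| With alarms and inspection | $(1+o(1))\log_{1+n}N$ |
| Non-jumping, even with inspection | between $N/4$ and $N$ |

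Third, for equal weights and repair at least $\rho$ times as fast as deterioration, where $\rho\le N$ is an integer, the worst-case ratio with alarms is $\Theta(\sqrt{N/\rho})$. If instead the rates of each component are hidden among $h\le N/4$ known candidates, it is $\Theta(\sqrt{hN})$.

These results concern information. The alarm policy for the homogeneous regime is explicit, but we do not claim that the policies for general rates can be computed efficiently.

### Relationship to existing literature

The closest work is [1], which names state estimation as a future direction. The random sequences in its simulations use exactly what we call alarms. It gives an instance on which the optimum repairs about $\log_2N$ components, while a uniformly random non-jumping sequence repairs only one with probability tending to one. It does not ask what the best policy with this information achieves. The extensions to precedence constraints [2] and to several agencies [3] also assume known health.

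Non-clairvoyant scheduling [4]–[6] studies jobs of unknown length. Preemption is essential there too, and our use of geometrically growing visits comes from that literature. Its jobs do not fail, however, and constant ratios are attainable for total completion time. Constant ratios are also attainable for collecting items with hidden expiry times [7], where each item takes a single step.

Several of our tools are borrowed. Planning for a sampled scenario is standard in stochastic optimization [8], and the symmetry between a sample and the true input underlies single-sample prophet inequalities [9]. We use the minimax principle as in [10]. Section V uses power-of-two periods from pinwheel scheduling [11], allocated online by the Kraft–Chaitin method [12].

Section II states the problem. Sections III–V treat the three kinds of information in turn.

## II. Problem Statement

We use the model of [1]. Each node $j\in\{1,\ldots,N\}$, where $N\ge2$, has a weight $w^j\ge0$, rational rates $\Delta_{inc}^j,\Delta_{dec}^j\in(0,1]$, and an initial health $v_0^j\in(0,1)$. At each time step $t=0,1,\ldots$ the entity targets one node $u_t$. The health values $0$ and $1$ are absorbing. For $v_t^j\in(0,1)$,

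$$
v_{t+1}^j=\begin{cases}\min(1,v_t^j+\Delta_{inc}^j)&\text{if }u_t=j,\\ \max(0,v_t^j-\Delta_{dec}^j)&\text{if }u_t\ne j.\end{cases}
$$

A node *fails* when it reaches $0$ and is *repaired* when it reaches $1$. The reward $J(v_0,U)$ of a sequence $U=(u_0,u_1,\ldots)$ is the total weight of the repaired nodes. Write $J^*(v_0)=\max_UJ(v_0,U)$, $W=\sum_jw^j$ and $w_{max}=\max_jw^j>0$. A policy is *non-jumping* if it never leaves a node whose health is in $(0,1)$.

**Definition 1.** A policy knows the weights and rates, but not $v_0$, and it may be randomized. An **open-loop policy** observes nothing. An **alarm policy** knows, before choosing $u_t$, which nodes have $v_t^j=0$ and which have $v_t^j=1$. An **inspection policy** receives these alarms and also learns $v_t^{u_t}$ after choosing $u_t$.

**Definition 2.** The **competitive ratio** of a policy is $\sup_{v_0}J^*(v_0)/\mathbb E[J]$, where $J$ is its reward from $v_0$.

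**Problem 1.** For each class in Definition 1, determine the smallest competitive ratio that can be guaranteed.

**Example 1.** Let $\Delta_{inc}=0.05$ and $\Delta_{dec}=0.1$, and let two nodes have health values $0.95$ and $0.4$ in unknown order. A non-jumping policy that starts with the weaker node loses the other one. An alarm policy can target node 1 for one step and then repair node 2. If node 1 was the healthier node, that step repaired it. Otherwise its health is $0.15$ when node 2 is finished, and it can still be repaired.

We use four facts.

**(P1)** The health of node $j$ at a given time depends only on $v_0^j$ and on the set of steps at which $j$ is targeted, and it does not decrease when either is enlarged. This holds because both one-step maps are nondecreasing on $[0,1]$, and the targeted map dominates the other.

**(P2)** *Committing* to a heaviest node, that is, targeting it forever, earns $w_{max}\ge J^*/N$.

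**(P3)** [1, Theorem 1] If $\Delta_{dec}^j\ge\Delta_{inc}^j$ for all $j$, then every set of nodes that some sequence repairs can be repaired by targeting its nodes one after another without jumps.

**(P4)** If $v_0$ is random and every deterministic policy in a class has $\mathbb E[J]\le c$, then every randomized policy in that class has ratio at least $\mathbb E[J^*]/c$. This follows by averaging.

All $o(1)$ terms refer to $N\to\infty$.

## III. Open-Loop Policies

### A. A policy for arbitrary rates and weights

The following lemma needs no description of the optimal sequences, which is why it applies to all rates.

**Lemma 1.** *For every $\lambda\ge0$ there is an open-loop policy such that*

$$
\mathbb E[J]\ge\lambda J^*(v_0)-\lambda^2W/2\qquad\text{for all }v_0 .
$$

*Proof:* Let $Q$ be a common denominator of the rates. Divide $(0,1)$ into the points $i/Q$ and the open intervals between them. Under any sequence, two initial values in the same part reach $0$ or $1$ at the same time. Hence there are finitely many inequivalent inputs, and the sequences yield finitely many vectors of rewards on them. The zero-sum game with payoff $J(v_0,U)-\lambda J^*(v_0)$ is therefore finite. By the minimax theorem, it suffices to obtain expected payoff at least $-\lambda^2W/2$ against each distribution on these inputs.

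Fix a distribution, and fix an optimal sequence $U(v)$ for each input $v$. Let $\mathcal Z(v)$ be the set that $U(v)$ repairs from $v$, and let $p_j=\Pr[j\in\mathcal Z(v)]$. Then $\mathbb E[J^*]=\sum_jw^jp_j$.

Against the true input $v$, draw an independent sample $\tilde v$ and play $U(\tilde v)$. By (P1), node $j$ is repaired if $j\in\mathcal Z(\tilde v)$ and $v^j\ge\tilde v^j$. The event $j\in\mathcal Z(v)\cap\mathcal Z(\tilde v)$ has probability $p_j^2$ and is symmetric in $v$ and $\tilde v$. So $v^j\ge\tilde v^j$ holds on at least half of it, and

$$
\mathbb E[J]\ge\sum_jw^j\frac{p_j^2}{2}\ge\sum_jw^j\Big(\lambda p_j-\frac{\lambda^2}{2}\Big)=\lambda\,\mathbb E[J^*]-\frac{\lambda^2W}{2}.\qquad\blacksquare
$$

**Theorem 1.** *For all weights and rates, some open-loop policy has competitive ratio at most $\sqrt{2W/w_{max}}\le\sqrt{2N}$.*

*Proof:* Let $\lambda=\sqrt{2w_{max}/W}$. With equal probabilities, use the policy of Lemma 1 or commit to a heaviest node. The expected reward is at least $\frac12(\lambda J^*-w_{max})+\frac12w_{max}=\lambda J^*/2$. ∎

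### B. Optimality of the constant

**Assumption 1.** For all $j$, $w^j=1$ and $\Delta_{dec}^j=n\Delta_{inc}^j=1/H$, where $n>0$.

Under this assumption, put $q=1+n$ and call $x^j=H(1-v_0^j)$ the *damage* of node $j$. A node that is not targeted before time $S$ has not yet failed at that time exactly when $x^j+S<H$. It then needs

$$
\lceil n(x^j+S)\rceil \tag{1}
$$

consecutive steps to be repaired.

**Lemma 2.** *Suppose Assumption 1 holds, and let $0<x<H$.*

*(a) A sequence repairs at most $\log_q(1+T/x)$ nodes of damage at least $x$ by time $T$.*

*(b) If $n\ge1$, a sequence repairs fewer than $1+\log_q(H/x)$ such nodes in total.*

*(c) Let $n$ and $z$ be positive integers, put $t_l=znlq^l$, and call the steps $t_{l-1},\ldots,t_l-1$ slot $l$. If $t_l<H$, then a node of damage at most $zq^l$ that is targeted throughout slot $l$ is repaired by time $t_l$.*

*Proof:* (a) Suppose $m$ such nodes are repaired by time $T$, and order them by repair time. Let $s_i$ count the steps spent on the $i$th node before its repair, and let $P_i=s_1+\cdots+s_i$. That node deteriorates for at least $P_{i-1}$ steps, so $s_i\ge n(x+P_{i-1})$. Thus $P_i+x\ge q(P_{i-1}+x)$, and $T+x\ge P_m+x\ge q^mx$.

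(b) By (P3), we may repair the $m$ nodes one after another. The last one starts at a time $S$ with $x+S<H$. Part (a) gives $q^{m-1}\le1+S/x<H/x$.

(c) Direct calculation gives $t_l-t_{l-1}=n(zq^l+t_{l-1})$. In particular, $zq^l+t_{l-1}<H$. The claim follows from (1) and (P1). ∎

**Theorem 2.** *Fix an integer $n\ge1$. Under Assumption 1 with a suitable $H=H(N)$, every open-loop policy has competitive ratio at least $(1-o(1))\sqrt{2N}$.*

*Proof:* Let $k=\lfloor\sqrt{2N}\rfloor$ and $H=5nkq^k$, so that $\log_qH=k+O(\log k)$. Give the damages $q,q^2,\ldots,q^k$ to $k$ distinct uniformly random nodes, and give every other node health $1/H$. Lemma 2(c) with $z=1$ shows that $J^*\ge k$. Fix a sequence $U$.

Suppose first that $U$ would repair some node $j$ from health $1/H$. Then $U$ repairs no other node from any damage of at least $1$. Otherwise, by (P1) and (P3), the two nodes could be repaired one after the other. Node $j$ would have to come first and would take at least $H-1$ steps, by which time the other node has failed. Hence $J\le1$.

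In the remaining case, only the $k$ chosen nodes can be repaired. By (P1) and Lemma 2(b), fewer than $1+\log_qH-l$ nodes would be repaired by $U$ from damage $q^l$. Therefore

$$
\mathbb E[J]\le\frac1N\sum_{l=1}^k(1+\log_qH-l)\le\frac{(1+\log_qH)^2}{2N}=1+o(1).
$$

The result follows from (P4). ∎

**Remark 1.** Here $H$ is exponential in $\sqrt N$. This is unavoidable for $n\ge1$, because only $O(\log H)$ nodes can then be repaired [1, Lemma 2]. With fast repair, moderate parameters suffice. Keep $k$ as above, and take $\Delta_{inc}=1$ and $\Delta_{dec}=1/(k+1)$. Give $k$ random nodes the health values $l/(k+1)$, $l=1,\ldots,k$, and give the rest $1/(k+1)$. Then $J^*\ge k$, while step $t\ge1$ of an open-loop sequence repairs a node with probability at most $\max(k-t,0)/N$. The ratio is therefore at least $k/2$.

## IV. Policies with Alarms

### A. An explicit policy for homogeneous rates and weights

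The policy of Theorem 1 chooses between searching for healthy nodes and committing to one node. Alarms let the entity do both, because after searching it can commit to a node that is known to have survived. Let

$$
b=\lceil\log_2(16N)\rceil,\qquad R=\sqrt{N/2}+b+1 .
$$

**Algorithm 1** (Search, then commit)

1. With probability $2/(R+2)$, commit to node 1 and skip the remaining steps.
2. Let $m$ be the largest integer in $\{0,\ldots,N\}$ with $2nmq^m\le H$. Set $t_0=0$. If $m\ge1$, define the slots of Lemma 2(c) with $z=\lfloor H/(2nmq^m)\rfloor$.
3. Draw $\sigma$ uniformly from $\{1,\ldots,N\}$. For $l=1,\ldots,m$, target node $\sigma+l\pmod N$ throughout slot $l$.
4. At time $t_m$, commit to a node that has neither failed nor been repaired, if there is one.

**Theorem 3.** *Suppose Assumption 1 holds with an integer $n\ge1$. For every $H$, Algorithm 1 has competitive ratio at most $R+2\le\sqrt{N/2}+\log_2N+8$.*

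*Proof:* Let $k=J^*$. If $k\le2$, Step 1 gives the claim, so assume $k\ge3$. Take an optimal sequence as in (P3), and label its nodes backwards, from the last node $j_0$ to the first node $j_{k-1}$. Let $S_g$ be the time at which $j_g$ is started. By (1), $S_{g-1}\ge qS_g+nx^{j_g}$. Since $S_0<H$ and $S_{k-2}\ge1$,

$$
x^{j_g}<Hq^{1-g}/n\quad(1\le g\le k-1),\qquad q^{k-2}<H. \tag{2}
$$

We claim that $k-1-b\le m$. This is clear if $m=N$. Otherwise $H<2n(m+1)q^{m+1}\le2Nq^{m+2}$, and (2) gives $k-1<m+\log_2(16N)$.

Let $b<g\le k-1$. Then $1\le g-b\le m$ and $H\le4nmq^mz$. By (2),

$$
x^{j_g}<4mzq^{m+1-g}\le zq^{m+1-(g-b)}.
$$

Since $t_m\le H/2$, Lemma 2(c) shows that $j_g$ is repaired by time $t_m$ if it is the target of one of the last $g-b$ slots. These slots have distinct, uniformly distributed targets, so this event has probability $(g-b)/N$.

Steps 2–4 also repair one node not counted by these events. Indeed, $x^{j_2}<H/2$, so $j_2$ has not failed at time $t_m$. Either it has already been repaired, or Step 4 repairs a further node. With $\kappa=\max(k-1-b,0)$, the expected reward $E$ of Steps 2–4 therefore satisfies

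$$
E\ge1+\frac{\kappa^2}{2N}\ge\max\Big\{1,\frac{\kappa}{\sqrt{N/2}}\Big\}.
$$

Hence $k\le\kappa+b+1\le RE$. These steps are run with probability $R/(R+2)$, which proves the theorem. ∎

### B. A matching lower bound

The lower bound must allow for policies that react to alarms. Call the hidden data of a node its *type*. The *pattern* of a node up to time $t$ is the binary string that records at which of the steps $0,\ldots,t-1$ it is targeted.

**Lemma 3.** *Suppose the nodes differ only in their types, which are independent and identically distributed. Let types $\theta$ and $\theta_0$ have positive probabilities $p$ and $p_0$. Given a set $\mathcal A$ of finite patterns, say that a node matches if its pattern up to some time lies in $\mathcal A$. Assume that*

*(i) under every control sequence, at most $L$ nodes match, and*

*(ii) a node of type $\theta$ or $\theta_0$ that follows a pattern in $\mathcal A$ of length $t$ raises no alarm before time $t$.*

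*Then, under every deterministic alarm policy, the expected number of matching nodes of type $\theta$ is at most $Lp/p_0$.*

*Proof:* Fix the types of all nodes except $j$, and suppose $j$ matches at time $t$ when it has type $\theta$. By (ii), changing its type to $\theta_0$ leaves the first $t$ decisions unchanged, so $j$ still matches. By independence,

$$
\Pr[j\text{ has type }\theta\text{ and matches}]\le\frac p{p_0}\Pr[j\text{ has type }\theta_0\text{ and matches}].
$$

Sum over $j$ and use (i). ∎

To count the nodes of type $\theta$ repaired by time $T$, we take $\mathcal A$ to be the patterns of length $t\le T$ that repair such a node exactly at time $t$. For $L$ we may then use any bound on the number of nodes repaired by time $T$ when all nodes have type $\theta$.

**Lemma 4.** *Suppose Assumption 1 holds with $n\ge2$, and $T=2H/5$ is an integer. Call a node of initial health $2/5$ a decoy.*

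*(a) A decoy raises no alarm before time $T$, and its health at time $T$ is at most $3/5$.*

*(b) A node that is targeted at most $T/9$ times before time $T$, and is not repaired by then, has health at most $2/3$ at time $T$.*

*(c) Among the nodes whose health at a given time is at most $2/3$, at most one is ever repaired.*

*Proof:* A decoy needs at least $T$ steps to fail, and gains at most $T/(nH)\le1/5$ in $T$ steps. This proves (a). In (b), the node has either failed or lost at least $(8T/9-T/18)/H=1/3$. For (c), apply (P3) to two such nodes, starting from the given time. The first takes at least $nH/3\ge2H/3$ steps, during which the second fails. ∎

**Theorem 4.** *Fix an integer $n\ge2$. Under Assumption 1 with a suitable $H=H(N)$, every alarm policy has competitive ratio at least $(1-o(1))\sqrt{N/2}$.*

*Proof:* Let $k=\lfloor\sqrt{2N}\rfloor$, $H=5nkq^k$ and $T=2H/5$. Independently, give each node *level* $l$, meaning damage $q^l$, with probability $1/N$ for each $l=1,\ldots,k$. Otherwise make it a decoy.

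We first bound the optimum. Let $d=\lceil k^{2/3}\rceil$. The number of nodes of level at most $l$ is binomial with mean $l$. By the Chernoff bound, with probability at least $1-ke^{-d^2/(2k)}=1-o(1)$, this number is at least $l-d$ for every $l\le k$. In that case the $i$th healthiest node has level at most $i+d$ for each $i\le k-d$. It can be repaired in slot $i+d$ of Lemma 2(c) with $z=1$. Hence $\mathbb E[J^*]\ge(1-o(1))k$.

Now fix a deterministic alarm policy, and let $\theta_0$ be the decoy type. Since $q^l+T<H$, no node fails before time $T$. By Lemmas 2(a), 3 and 4(a), the expected number of level-$l$ nodes repaired by time $T$ is at most

$$
\frac{\log_q(1+T/q^l)}{N-k}\le\frac{\log_qH-l}{N-k}.
$$

Next apply Lemma 3 to the patterns of length $T$ that have more than $T/9$ ones and do not repair a level-$l$ node. Here $L=8$. So the expected number of level-$l$ nodes that are targeted more than $T/9$ times and remain unrepaired at time $T$ is at most $8/(N-k)$.

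By Lemma 4, at most one node outside these two groups is ever repaired. Summing over $l$,

$$
\mathbb E[J]\le1+\frac{(\log_qH)^2/2+8k}{N-k}=2+o(1).
$$

The result follows from (P4). ∎

### C. Necessity of jumps and of randomization

By (P3), jumps are useless in this regime when health is known. The next result shows that Algorithm 1 needs both its jumps and its random choices.

**Proposition 1.** *Fix an integer $n\ge2$. Each of the following holds under Assumption 1 with a suitable $H$.*

*(a) Every non-jumping inspection policy has competitive ratio at least $N/4$.*

*(b) For $N\ge11$, every deterministic alarm policy has competitive ratio at least $\lfloor(N-9)/2\rfloor$.*

*Proof:* We take $H=5q^k$ and $T=2q^k$. By (1), any $k$ nodes of damage $1$ can be repaired, with the $i$th starting at time $q^{i-1}-1$.

(a) Let $k=N$. Independently and with equal probabilities, give each node damage $1$ or make it a decoy. Then $\mathbb E[J^*]\ge N/2$. Repairing a decoy takes at least $6H/5$ steps, and a repair started at time $T$ or later ends no earlier than $3T>H$. In both cases all untouched nodes fail. Thus a repair can be followed by another only if it was started before time $T$ on a node of damage $1$.

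Untouched nodes reveal nothing before time $T$, so each node started before then is a decoy with conditional probability $1/2$. Hence $\Pr[J\ge i+1]\le2^{-i}$ and $\mathbb E[J]\le2$. Apply (P4).

(b) Let $k=\lfloor(N-9)/2\rfloor$, and run the policy for $T$ steps with every node a decoy. By Lemma 2(a), at most $k+1$ nodes would have been repaired in this run had their damage been $1$. At most eight nodes are targeted more than $T/9$ times. Give damage $1$ to $k$ nodes outside these two sets. The first $T$ decisions do not change, so $J\le1$ by Lemma 4, while $J^*\ge k$. ∎

### D. Large repair rates

**Theorem 5.** *Let $\rho\in\{1,\ldots,N\}$, and let all weights equal $1$.*

*(a) If $\Delta_{inc}^j>(\rho-1)\Delta_{dec}^j$ for all $j$, some alarm policy has competitive ratio at most $\max\{4,\sqrt{2N/\rho}\}$.*

*(b) For suitable homogeneous rates with $\Delta_{inc}=\rho\Delta_{dec}$, every alarm policy has competitive ratio at least $\frac1{44}\sqrt{N/\rho}$.*

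*Proof:* (a) Consider the following periodic policy. In each of the first $\rho$ steps, select and target a new node that has not failed, if one exists. Revisit each selected node every $\rho$ steps. Such a node gains a fixed positive amount per period and never falls below its health at selection, so it is repaired.

Let $a$ be the number of nodes selected. If $a<\rho$, then every other node fails by time $a$ when left untouched. A sequence can reach at most $a$ of them in time, so $J^*\le2a$.

With equal probabilities, run this policy or the policy of Lemma 1 with $\lambda=\sqrt{2\rho/N}$. If $a<\rho$, the expected reward is at least $J^*/4$. If $a=\rho$, it is at least $\frac12\rho+\frac12(\lambda J^*-\rho)=J^*\sqrt{\rho/(2N)}$.

(b) The claim is trivial unless $N\ge4\rho$. Put $k=\lfloor\sqrt{\rho N}\rfloor\le N/2$. Use Assumption 1 with $n=1/\rho$ and $H=2T$, where $T=(\rho+1)^k$. Independently, make each node *good*, with damage $x=\rho^k$, with probability $k/N$. Otherwise give it health $1/2$.

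Any $k$ good nodes can be repaired, with the $i$th starting at the integer time $x(q^{i-1}-1)$. A binomial variable $X$ with mean $k\ge1$ satisfies

$$
\mathbb E[\min(X,k)]=k-\tfrac12\mathbb E|X-k|\ge k-\tfrac12\sqrt k\ge k/2. \tag{3}
$$

So $\mathbb E[J^*]\ge k/2$.

A node of health $1/2$ does not fail before time $T$. By (P1), it is not repaired earlier than a good node with the same pattern. Lemma 3 therefore applies, with $L=\log_q(1+q^k)\le k+\rho$ by Lemma 2(a) and $q^\rho\ge2$. The expected number of good nodes repaired by time $T$ is at most $2k(k+\rho)/N\le3\rho$.

Consider any other repaired node $j$, and let $s$ count the steps at which it is targeted before time $4T$. If it is repaired at a time $C\le4T$, then $(\rho+1)s\ge C+x^j\ge T$. If it is repaired later, its survival until time $4T$ gives $(\rho+1)s>4T-H=2T$. There are thus at most $4(\rho+1)\le8\rho$ such nodes. Hence $\mathbb E[J]\le11\rho$, and (P4) gives a ratio of at least $k/(22\rho)\ge\frac1{44}\sqrt{N/\rho}$. ∎

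**Remark 2.** Taking $\rho=N$ gives the condition $\Delta_{inc}^j>(N-1)\Delta_{dec}^j$ that appears in [1]. Under that condition and with equal weights, alarms alone bring the entity within a constant factor of the optimum.

### E. Hidden rates

In this subsection only, each node has a known list of $h$ possible pairs $(\Delta_{inc}^j,\Delta_{dec}^j)$. The true pair is hidden along with the health, and the competitive ratio is a supremum over both.

**Theorem 6.** *For all weights and lists, some open-loop policy has competitive ratio at most $\sqrt{2hN}$. If $h\le N/4$, there are lists for which, with equal weights, every alarm policy has ratio at least $\frac1{88}\sqrt{hN}$.*

*Proof:* In the proof of Lemma 1, let $p_{j,i}$ be the probability that $j\in\mathcal Z(v)$ and that $j$ has its $i$th pair. Apply the symmetry argument to each pair separately. Node $j$ is then repaired with probability at least $\frac12\sum_ip_{j,i}^2\ge p_j^2/(2h)$. So Lemma 1 and Theorem 1 hold with $hW$ in place of $W$.

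For the lower bound, put $a=\lfloor\frac12\sqrt{N/h}\rfloor\ge1$ and $H_i=(5\cdot3^a)^i$. Let pair $i$ be $\Delta_{dec}=2\Delta_{inc}=1/H_i$. Independently, give each node pair $i$ and damage $H_{i-1}$ with probability $a/N$ for each $i=1,\ldots,h$, and call this type $i$. With the remaining probability, which is at least $1/2$, make it a decoy with pair $h$.

Starting at any time up to $H_{i-1}$, we can repair up to $a$ nodes of type $i$. Indeed, by (1), each repair triples the sum of the time and the damage $H_{i-1}$, and this sum stays at most $2\cdot3^aH_{i-1}<H_i$. Treating the types in order and using (3), we get $\mathbb E[J^*]\ge ha/2$.

Let $T=2H_h/5$. By Lemmas 2(b) and 4(a), Lemma 3 applies to each type with $L=a+2\le3a$. So the expected number of nodes repaired by time $T$ is at most $6ha^2/N\le3/2$.

At most eight nodes are targeted more than $T/9$ times before time $T$. Every other unrepaired node with a pair $i<h$ has failed by then, since $8T/9-T/18>H_i$. By Lemma 4, at most one of the remaining nodes is repaired. Thus $\mathbb E[J]<11$, and (P4) gives a ratio of at least $ha/22\ge\frac1{88}\sqrt{hN}$. ∎

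## V. Policies with Inspection

### A. A logarithmic ratio for arbitrary rates and weights

The rates are again known. The *survey policy* targets nodes $1,\ldots,N$ in the first $N$ steps. It then knows the whole state and continues optimally. Denote its reward by $A$. We show that the survey can preserve all but one of the nodes that are not urgent, and that alarms suffice to deal with the urgent ones.

Fix $v_0$ and an optimal sequence $U^*$. For each node $j$ that $U^*$ repairs, let $C_j$ be its repair time. Let $\tau_j=\lceil v_0^j/\Delta_{dec}^j\rceil$ be the time at which it fails if it is never targeted. Call $\min(C_j,\tau_j)$ its *critical time*, and put $M=N^2+N$.

**Lemma 5.** *The nodes with critical time greater than $M$ have total weight at most $A+w_{max}$.*

*Proof:* During steps $N,\ldots,M-1$, the sequence $U^*$ targets some node $j_0$ at least $N$ times. Replace $N$ of these actions by the first $N$ actions of $U^*$. Then replace the first $N$ actions by the survey.

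Let $j\ne j_0$ have critical time greater than $M$. It cannot fail by time $M$, and under $U^*$ it is not repaired by then. The new sequence targets it at least as often before time $M$, so its health at time $M$ is at least its health under $U^*$. The sequences agree from then on, so $j$ is repaired by (P1). The survey policy does at least as well as this sequence. ∎

**Lemma 6.** *For each $t\in\{1,2,4,\ldots\}$ there is an alarm policy, independent of $v_0$, with the following property. If $B_t$ is its reward, then the set $\mathcal G$ of nodes with critical time in $[t,2t)$ has total weight at most $33B_t+16w_{max}$.*

*Proof:* Put $\mu_j=\Delta_{dec}^j/(\Delta_{dec}^j+\Delta_{inc}^j)$. Let $\pi_j$ be the largest number in $\{1,2,4,\ldots,t\}$ with $\pi_j\mu_j<1$. Then $\Delta_{inc}^j>(\pi_j-1)\Delta_{dec}^j$. So node $j$ is repaired if it is targeted before it fails and then at least once every $\pi_j$ steps.

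We first show that

$$
\sum_{j\in\mathcal G}1/\pi_j\le8. \tag{4}
$$

Let $s_j$ count the steps before time $4t$ at which $U^*$ targets $j\in\mathcal G$. If $C_j\le4t$, then reaching health $1$ requires $s_j>\mu_jC_j\ge\mu_jt$. If $C_j>4t$, then $\tau_j<2t$, and surviving until time $4t$ requires $s_j>2\mu_jt$. Hence $s_j\ge\max(1,\mu_jt)$. Either $\pi_j=t$ or $2\pi_j\mu_j\ge1$, so $s_j\ge t/(2\pi_j)$. Since $\sum_js_j\le4t$, (4) follows.

The policy admits nodes at even steps and revisits them at odd steps. Its *load* is the sum of $1/\pi_j$ over the admitted nodes. A *candidate* is a node with $\pi_j\ge4$ that has neither failed nor been admitted. At each even step before time $t$, if the load is below $1/4$ and there is a candidate, the policy admits and targets a candidate that maximizes $w^j\pi_j$. It also reserves for that node a residue class of odd steps modulo $\pi_j$. Unused steps are filled arbitrarily.

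These reservations can be made disjoint. Keep the unreserved odd steps as a union of residue classes whose moduli are distinct powers of two. At an admission their density exceeds $1/4\ge1/\pi_j$, so one of the moduli is at most $\pi_j$. Take the largest such modulus, and halve its class repeatedly until a class modulo $\pi_j$ is obtained. The leftover classes again have distinct moduli. Thus every admitted node is repaired.

By (4), at most 16 nodes of $\mathcal G$ have $\pi_j\le2$. The admitted nodes of $\mathcal G$ have total weight at most $B_t$. If $\mathcal G$ contains any other nodes, let $\delta$ be the largest value of $w^j\pi_j$ among them. These nodes are candidates at all $t/2$ even steps before time $t$, because $\tau_j\ge t$. Each admission adds at least $1/t$ to the load, so the load reaches $1/4$. Every admitted node has $w^j\pi_j\ge\delta$, and hence $B_t\ge\delta/4$. By (4), these other nodes have total weight at most $8\delta\le32B_t$. ∎

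**Theorem 7.** *For all weights and rates, some inspection policy has competitive ratio at most $100(1+\log_2N)$.*

*Proof:* Let $K=\lfloor\log_2M\rfloor+1\le2\log_2N+2$. Lemmas 5 and 6 give

$$
J^*\le A+(1+16K)w_{max}+33\sum_{i=0}^{K-1}B_{2^i}.
$$

Choose among the survey policy, commitment to a heaviest node, and the $K$ policies of Lemma 6, with probabilities proportional to these coefficients. The ratio is at most $2+49K$. ∎

### B. The sharp constant when deterioration dominates repair

**Theorem 8.** *(a) If $n\ge1$ and $\Delta_{dec}^j\ge n\Delta_{inc}^j$ for all $j$, then for all weights some inspection policy has competitive ratio at most $\log_{1+n}N+3$.*

*(b) Fix an integer $n\ge2$. Under Assumption 1 with a suitable $H=H(N)$, every inspection policy has competitive ratio at least $(1-o(1))\log_{1+n}N$.*

*Proof:* (a) Let $q=1+n$, and take an optimal sequence as in (P3). Its start times satisfy $S_1=0$, $S_2\ge1$ and $S_{i+1}\ge qS_i$. So fewer than $2+\log_qN$ nodes are started before time $N$. By (P1), the others are still repaired when the first $N$ actions are replaced by the survey. Hence $J^*\le A+(2+\log_qN)w_{max}$, and we mix the two policies as in Theorem 7.

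(b) Let $k=\lfloor\log_q(N/\ln^3N)\rfloor$, $H=5q^k$ and $T=2q^k$. Give damage $1$ to $k$ uniformly random nodes, and make the others decoys. As in Proposition 1, $J^*\ge k$.

When all nodes are decoys, a deterministic policy targets at most $T$ nodes before time $T$. With probability at least $1-kT/N$, none of these has damage $1$. The first $T$ decisions are then the same, and Lemma 4 gives $J\le1$. In every case $J\le k+1$, by Lemma 4(c). Therefore $\mathbb E[J]\le1+k^2T/N=1+o(1)$, and (P4) completes the proof. ∎

## VI. Conclusion

For the recovery model of [1] with known positive rational rates, working without health measurements costs a factor of at most $\sqrt{2N}$, and this is asymptotically exact in the worst case. Inspecting the visited nodes reduces the worst-case factor to $\Theta(\log N)$. With equal weights, homogeneous rates and an integer ratio $\Delta_{dec}/\Delta_{inc}\ge2$, alarms alone asymptotically halve the open-loop factor. In that regime non-jumping policies, which are optimal when health is known, lose a factor linear in $N$.

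Two questions remain open. One is whether a policy with ratio $O(\sqrt N)$ can be computed in polynomial time for arbitrary rates. The other is the exact worst-case constant for alarm policies over all weights and rates, which Theorems 1 and 4 place between $1/\sqrt2$ and $\sqrt2$.

## References

[1] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Optimal policies for recovery of multiple systems after disruptions," arXiv:1904.11615.

[2] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Control policies for recovery of interdependent systems after disruptions," arXiv:2009.11453.

[3] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Policies for multi-agency recovery of physical infrastructure after disasters," arXiv:2009.14181.

[4] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theoretical Computer Science*, vol. 130, 1994.

[5] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode, "Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling," *Mathematical Programming*, 2025.

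[6] S. Jäger, M. Klimm, M. Schicker, and P. Warode, "Non-clairvoyant scheduling with lossy preemption," arXiv:2612.06462.

[7] M. Bienkowski, M. Chrobak, C. Dürr, M. Hurand, A. Jeż, Ł. Jeż, and G. Stachowiak, "Collecting weighted items from a dynamic queue," *Algorithmica*, vol. 65, 2013.

[8] A. Gupta, M. Pál, R. Ravi, and A. Sinha, "Boosted sampling: Approximation algorithms for stochastic optimization," in *Proc. ACM STOC*, 2004.

[9] P. D. Azar, R. Kleinberg, and S. M. Weinberg, "Prophet inequalities with limited information," in *Proc. ACM-SIAM SODA*, 2014.

[10] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. IEEE FOCS*, 1977.

[11] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. Hawaii International Conference on System Sciences*, 1989.

[12] G. J. Chaitin, "A theory of program size formally identical to information theory," *Journal of the ACM*, vol. 22, 1975.
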